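# LEARNING THE AFFILIATION BAND FROM CENSORED AUCTION LOGS: COVERAGE, RATES, AND LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auction log shows the market price only on wins. When bids and prices are affiliated, the law of the log confines the price CDF to a known sharp band. We ask how much of this band can be learned from $n$ auctions on a grid of $K$ bids. We construct closed-form confidence limits that are valid at every sample size under every affiliated law, and we determine the optimal rates for logs with balanced cell probabilities. The two edges behave very differently. The lower edge is estimable at rate $\min\{\sqrt{K/n},\,n^{-1/3}\}$ without any smoothness. The upper edge has minimax error $\min\{\sqrt{K^3/n},\,1\}$, so uniformly consistent estimation requires $n\gg K^3$. When the dependence is smooth, our upper limit nevertheless approaches that edge at rate $\min\{\sqrt{K^3/n},\,n^{-1/5}\}$. At independence the interval shrinks to a point at the root-$n$ rate. The upper and lower bounds match without logarithmic factors. The lower bounds hold at every balanced, strictly affiliated log, including Gaussian-copula logs.

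## 1 INTRODUCTION

A bidder submits a bid $B$ against a market price $Z$ and sees $Z$ only if $Z\le B$. Shared signals make the two dependent, which biases the product-limit estimate of the price CDF $F$ (Kaplan & Meier, 1958). Without a restriction on the dependence, only wide bounds on $F$ remain (Peterson, 1976).

Anonymous (2026) shows that affiliation, the standard dependence condition of auction theory (Milgrom & Weber, 1982), gives a much narrower sharp band $F_L\le F\le F_U$. In that paper's examples the average width drops from 0.33 to between 0.02 and 0.07. The band is a population object, however. On data, the paper's estimate of the lower edge changes considerably with the rounding of the bids, and the upper edge is omitted as unstable. Its estimation theory assumes a parametric copula instead.

We ask whether the band itself can be learned. There is reason for doubt. Both edges are built from auctions in which the price is within one tick of the bid, and these become rare as the grid is refined.

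For the lower edge, affiliation supplies the regularity needed to pool nearby bids. The resulting rate is $n^{-1/3}$ on arbitrarily fine grids (Theorem 2). Monotone conditional hazards give the same population bound but no such rate (Proposition 3).

For the upper edge, the instability belongs to the problem. A change to the log that takes order $K^3$ auctions to detect moves this edge by a constant (Theorem 3), and can even close the band entirely (Proposition 2). Large hidden changes only go downward at a smooth log. A valid upper limit can therefore approach the edge, and the best possible rate on fine grids is $n^{-1/5}$.

Our main contribution is this set of matching rates, together with limits that attain them and whose coverage needs affiliation alone (Theorem 1).

Table 1: Optimal rates under the conditions of Section 2.

| Task | Rate |
|---|---|
| Estimate $F_L$, or bound $F$ from below | $\delta_L=\min\{\sqrt{K/n},\ n^{-1/3}\}$ |
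| Bound $F$ from above at a smooth log | $\delta_U=\min\{\sqrt{K^3/n},\ n^{-1/5}\}$ |
| Estimate $F_U$ without smoothness | $\delta_*=\min\{\sqrt{K^3/n},\ 1\}$ |

## 2 PROBLEM SETUP AND THEORY

**Notation.** Bids lie in $\{0,\dots,K\}$ and prices in $\{0,\dots,K+1\}$. Price $0$ pools everything at or below the smallest bid, and $K+1$ pools everything above the largest. The joint pmf is $\pi(z,b)$, the bid pmf is $g$, and $p(z\mid b)=\pi(z,b)/g(b)$. The conditional hazards are $q_b(z)=\mathbb P(Z=z\mid Z\ge z,B=b)$. Affiliation means
$$\pi(z,b)\pi(z',b')\ge\pi(z,b')\pi(z',b)\qquad(z<z',\ b<b').$$

We observe $n$ independent copies of $(B,W,WZ)$, where $W=\mathbf 1\{Z\le B\}$. Their common law $P$, called the *log*, consists of the cells $\pi(z,b)$ with $z\le b$ and the loss masses $\ell(b)=\mathbb P(Z>b,B=b)$. A log is *positive* if all of these are positive, and *affiliated* if an affiliated joint law generates it.

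Fix a price $1\le k<K$. Write $F_L$ and $F_U$ for the smallest and largest values of $F(k)$ over the affiliated laws generating $P$. Theorem 1(i) of Anonymous (2026) shows that both are attained, and gives a product formula for $F_L$ and a recursion for $F_U$.

### 2.1 WHAT AFFILIATION IDENTIFIES

The recursion also unwinds into a product. For a positive log, put
$$R_b=\pi(b,b)+\ell(b),\qquad d(b)=\frac{\pi(b,b)}{R_b},\qquad r(b)=\frac{\pi(b,b)}{\pi(b-1,b)},\qquad \kappa_b=\frac{\pi(b,b)}{\pi(b,b+1)}.$$
Extend the win cells by setting $\pi^*(z,b)=\pi(z,b)$ for $z\le b$ and
$$\pi^*(z,b)=\pi(b,b)\prod_{j=b+1}^z r(j)\quad(b<z\le K),\qquad E(b)=\sum_{z=b+1}^k\pi^*(z,b).$$
For $b<K$, the observable log odds ratios are
$$\mu(z,b)=\log\frac{\pi(z-1,b)\,\pi(z,b+1)}{\pi(z,b)\,\pi(z-1,b+1)}\quad(1\le z\le b),\qquad \nu(b)=\log\frac{\kappa_bR_{b+1}}{\ell(b)}.$$

**Proposition 1 (Product form of the band).** *A positive log is affiliated if and only if every $\mu(z,b)$ and $\nu(b)$ is nonnegative. In that case, with $w=\mathbb P(W=1,Z\le k)$,*
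$$F_L=w+\sum_{b<k}\ell(b)\Big[1-\prod_{j=b+1}^k(1-d(j))\Big],\qquad F_U=w+\sum_{b<k}\min\{\ell(b),E(b)\}.\tag{1}$$

The lower edge thus depends on the height of $\pi$ along the diagonal. The upper edge depends on its slope across the diagonal.

**Regularity.** The rates use the following conditions, with a constant $M\ge2$.

- **(R1) Balance.** $K/M\le k\le K-K/M$. For $1\le z\le b$, $1/M\le Kp(z\mid b)\le M$. For every $b$, each of $p(0\mid b)$, $\mathbb P(Z>b\mid B=b)$ and $Kg(b)$ is at least $1/M$. For $0<b<K$, $Kg(b)\le M$.
- **(R2) Smooth dependence.** For $1\le b\le K-2$, $K\mu(1,b)\le M$, and $K^2\mu(z,b)\le M$ when $z\ge2$.
- **(R3) Strict affiliation.** Each $K\nu(b)$, each $K\mu(1,b)$, and each $K^2\mu(z,b)$ with $z\ge2$ is at least $1/M$.

None of these requires smooth margins. All three hold uniformly in $K$ for a Gaussian copula with correlation in $(0,1)$, provided both margins have end atoms of constant order and other atoms of order $1/K$ (Appendix A.1). Throughout, $c$ and $C$ are positive constants depending only on $M$ and on the levels $\alpha,\eta$ below.

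### 2.2 WHAT A FINITE LOG CAN CERTIFY

Section 3 defines limits $L$ and $U$ from a level $\alpha\in(0,1)$, a number of blocks $1\le m\le k$, and an integer pseudo-count $s\ge1$.

**Theorem 1 (Coverage under affiliation alone).** *For every affiliated law and all $n,m,s$,*
$$\mathbb P(L>F(k))\le\alpha,\qquad \mathbb P(U<F(k))\le\alpha.$$

Applied to the laws attaining the edges, the theorem shows that $[L,U]$ contains all of $[F_L,F_U]$ with probability at least $1-2\alpha$.

**Theorem 2 (Rates).** *Let $P$ be affiliated and satisfy (R1). Use $s=\lceil\sqrt{n/m}\rceil$ in $L$ and $s=\lceil\sqrt{n/m^3}\rceil$ in $U$.*

(i) *If $m=\min\{k,\lfloor n^{1/3}\rfloor\}$, then $\mathbb E|L-F_L|\le C\delta_L$.*

(ii) *If $m=k$, then $\mathbb E|U-F_U|\le C\delta_*$.*

(iii) *If (R2) holds and $m=\min\{k,\lfloor n^{1/5}\rfloor\}$, then $\mathbb E|U-F_U|\le C\delta_U$.*

(iv) *If $Z$ and $B$ are independent and $m=1$, then $\mathbb E|L-F(k)|+\mathbb E|U-F(k)|\le Cn^{-1/2}$.*

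The bidder need not know which case applies. Dividing the level among these choices and keeping the tightest limit on each side gives one valid interval, whose excess over the band obeys every applicable bound. In particular, when censoring is independent, assuming only affiliation costs a constant factor in length.

### 2.3 WHAT NO PROCEDURE CAN IMPROVE

**Theorem 3 (Local lower bounds).** *Let $P$ be affiliated and satisfy (R1) and (R3), with $K\ge K_0(M)$. For every $n$ and $\eta\in(0,1)$ there are affiliated logs $P_1,P_2,P_3$ satisfying (R1) with constant $2M$, such that $\mathrm{TV}(P^n,P_i^n)\le\eta$ and*
$$F_L(P_1)\le F_L(P)-c\delta_L,\qquad F_U(P_2)\ge F_U(P)+c\delta_U,\qquad F_U(P_3)\le F_U(P)-c\delta_*.$$
*If $P$ satisfies (R2), so does $P_2$.*

**Corollary 1 (Optimality).** *Let $P$ be as in Theorem 3. Any limits $L',U'$ with the coverage property of Theorem 1 satisfy*
$$P^n(L'\le F_L-c\delta_L)\ge1-\alpha-\eta,\qquad P^n(U'\ge F_U+c\delta_U)\ge1-\alpha-\eta.$$
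*Over affiliated logs satisfying (R1) with constant $2M$, the minimax mean absolute error has order $\delta_L$ for $F_L$ and $\delta_*$ for $F_U$. If $P$ satisfies (R2), adding (R2) to the class changes the latter order to $\delta_U$.*

The first statement concerns each individual log. Even when the data come from a Gaussian copula, a limit that is valid under all affiliated laws pays these rates.

The failure at the upper edge can be as large as the band.

**Proposition 2 (A point-identified neighbor).** *For every positive affiliated log $P$ there is an affiliated log $P^\circ$ with*
$$F_L(P^\circ)=F_U(P^\circ)\le F_L(P),\qquad \chi^2(P^\circ\|P)\le\sum_{b<K}\pi(b,b)\big(e^{\nu(b)}-1\big)^2.$$

Under (R1), the sum is $O(K^{-3})$ whenever $g(0)$ and all $\nu(b)$ are $O(1/K)$. With $n=o(K^3)$ auctions, no test can then distinguish $P$ from a log under which affiliation identifies the price distribution exactly.

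The formula for $F_L$ remains the sharp lower bound if one assumes only that $q_b(z)$ is nonincreasing in $b$. Its rate does not survive this weakening.

**Proposition 3 (Monotone hazards are not enough).** *Suppose some affiliated log satisfies (R1). Over laws with $q_b(z)$ nonincreasing in $b$ that satisfy (R1) with constant $2M$, the minimax mean absolute error for $F_L$ is at least $c\min\{\sqrt{K/n},1\}$.*

## 3 PSEUDO-COUNT PRODUCT LIMITS

We round bids down and prices up to common thresholds
$$t_i=\lfloor ik/m\rfloor\quad(0\le i\le m),\qquad t_{m+1}=\min\{k+\lceil k/m\rceil,K\}.$$
The bid blocks are $J_j=[t_j,t_{j+1})$ for $0\le j\le m$. The price blocks are $I_0=\{0\}$ and $I_i=(t_{i-1},t_i]$. Let $\underline B$ be the largest of $t_0,\dots,t_m$ not exceeding $B$. The following events are observable.

| Event | Probability | Count |
|---|---|---|
| $Z\in I_j,\ B\in J_j$ | $x_j$ | $X_j$ |
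| $Z\in I_{j-1},\ B\in J_j$ | $y_j$ | $Y_j$ |
| $Z>t_j,\ B\in J_j$ | $\lambda_j$ | $N_j$ |
| $Z\le\underline B$ | $v$ | $V$ |
| $Z>k,\ B\ge k$ | $v'$ | $V'$ |

With $\sigma_i=\lambda_i/(\lambda_i+x_i)$, the rounded edges are
$$1-F_L^m=v'+\sum_{j<m}\lambda_j\prod_{i=j+1}^m\sigma_i,\qquad F_U^m=v+\sum_{j<m}\min\Big\{\lambda_j,\ x_j\sum_{u=j+1}^m\prod_{i=j+1}^u\frac{x_i}{y_i}\Big\}.$$
At $m=k$ they equal $F_L$ and $F_U$. We estimate them after shifting the counts by $s$ in the conservative direction:
$$\hat S=\frac{V'+s}{n}+\sum_{j<m}\frac{N_j+s}{n}\prod_{i=j+1}^m\frac{N_i+s}{N_i+X_i+s},$$
$$\hat T=\frac{V+s}{n}+\sum_{j<m}\min\Big\{\frac{N_j+s}{n},\ \frac{X_j+s}{n}\sum_{u=j+1}^m\prod_{i=j+1}^u\frac{X_i+s}{(Y_i-s)_+}\Big\}.$$
Division by zero gives $+\infty$. The limits are
$$L=\max\{0,\ 1-\alpha^{-1/s}\hat S\},\qquad U=\min\{1,\ (2/\alpha)^{1/s}\hat T\}.$$

The shift controls the $s$-th negative moment of each product. That control passes through sums, so no union bound over blocks is needed.

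Rounding costs $O(1/m)$, under (R1) for the lower edge and under (R1)–(R2) for the upper. Sampling costs $O(\sqrt{m/n})$ and $O(\sqrt{m^3/n})$, respectively. Balancing the two errors gives the exponents $1/3$ and $1/5$.

## 4 RELATED WORK

The closest work is Anonymous (2026), from which we take the population band, its extremal laws, and the idea of rounding bids down. That paper relates its lower edge to Slud & Rubinstein (1983) and gives no rate or finite-sample coverage for either edge. The same observation scheme appears in semi-competing risks, where Fine et al. (2001) identify the margin through a Clayton model. Recent work on dependent censoring derives sharp bounds for other targets, such as prediction performance (Komiyama & Matsuda, 2026).

Hütter et al. (2020) estimate a fully observed totally positive $K\times K$ table. For comparable cells and $n\gtrsim K^2\log K$, their squared Hellinger rate is $K/n+n^{-2/3}$ up to logarithms. Such a guarantee does not settle our question, since Theorem 3 moves $F_U$ by a constant at squared Hellinger distance $O(K^{-3})$.

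Donoho (1988) showed that a functional can admit one-sided inference when two-sided inference is impossible. Shape restrictions yield adaptive confidence statements in regression (Dümbgen, 2003; Cai et al., 2013), and Armstrong & Kolesár (2018) study the optimal excess length of one-sided limits. Our lower bounds use the two-point method of that literature. Our coverage proof combines a multinomial version of classical negative-moment identities (Chao & Strawderman, 1972) with the reverse Minkowski inequality and the Markov step familiar from e-values (Vovk & Wang, 2021).

## 5 DISCUSSION

Affiliation supports finite-sample inference on the market price without a copula. The better-behaved edge is the useful one for a bidder who wants a guaranteed win probability. The upper edge should be reported as a one-sided limit from a coarser table.

For scale, the AuctionNet log of Anonymous (2026) has 300 grid points and about $4\times10^5$ rows, whereas $300^3=2.7\times10^7$. This comparison is only indicative. We have not tracked constants, checked (R1) on that log, or run experiments.

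Our results concern one price at a time and no features. The rates require every bid to win and lose with probability bounded away from zero, although coverage does not. Rates without that condition remain open.

## REFERENCES

Anonymous. Market-price learning under endogenous bid censoring: Limits, identification, and correction. Under review at ICLR 2027, 2026.

T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86, 2018.

T. T. Cai, M. G. Low, and Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics*, 41, 2013.

M. T. Chao and W. E. Strawderman. Negative moments of positive random variables. *Journal of the American Statistical Association*, 67, 1972.

D. L. Donoho. One-sided inference about functionals of a density. *Annals of Statistics*, 16, 1988.

L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9, 2003.

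J. P. Fine, H. Jiang, and R. Chappell. On semi-competing risks data. *Biometrika*, 88, 2001.

J.-C. Hütter, C. Mao, P. Rigollet, and E. Robeva. Optimal rates for estimation of two-dimensional totally positive distributions. *Electronic Journal of Statistics*, 14, 2020.

E. L. Kaplan and P. Meier. Nonparametric estimation from incomplete observations. *Journal of the American Statistical Association*, 53, 1958.

Y. Komiyama and Y. Matsuda. Partial identification of survival prediction performance under dependent right censoring. arXiv:2610.32488, 2026.

P. R. Milgrom and R. J. Weber. A theory of auctions and competitive bidding. *Econometrica*, 50, 1982.

A. V. Peterson. Bounds for a joint distribution function with fixed sub-distribution functions. *Proceedings of the National Academy of Sciences*, 73, 1976.

E. V. Slud and L. V. Rubinstein. Dependent competing risks and summary survival curves. *Biometrika*, 70, 1983.

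V. Vovk and R. Wang. E-values: Calibration, combination and applications. *Annals of Statistics*, 49, 2021.

## A PROOFS

Write $\pi(I,J)$ for the sum of an array over $I\times J$. For sets $I<I'$ and $J<J'$, summing the affiliation inequality over all quadruples gives
$$\pi(I,J')\,\pi(I',J)\le\pi(I,J)\,\pi(I',J').\tag{2}$$
In particular, $q_b(z)$ is nonincreasing in $b$. The same summation shows that a block odds ratio of a positive array is a weighted average of its cell odds ratios. Each cell log odds ratio is the sum of the adjacent log odds ratios in its rectangle.

### A.1 THE BAND

**Proof of Proposition 1.** Necessity follows from (2). For sufficiency, put $\ell(K)$ at price $K+1$. For $b=K-1,\dots,0$ in turn, set
$$\pi(z,b)=\ell(b)\,\pi(z,b+1)/R_{b+1}\qquad(z>b).$$
The adjacent log odds ratios of this positive array are $\mu(z,b)$ for $z\le b$, $\nu(b)$ for $z=b+1$, and zero otherwise. Hence it is affiliated.

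Theorem 1(i) of Anonymous (2026) gives the stated $F_L$ and $F_U=w+\sum_{b<k}A_b$, where
$$A_k=0,\qquad A_b=\min\{\ell(b),\ \kappa_b[\pi(b+1,b+1)+A_{b+1}]\}.$$
There $\kappa_b$ is $\min_{z\le b}\pi(z,b)/\pi(z,b+1)$, and affiliation places this minimum at $z=b$. Since $\pi^*(z,b)=\kappa_b\pi^*(z,b+1)$ for $z>b$, and $\nu(b)\ge0$,
$$E(b)=\kappa_b[\pi(b+1,b+1)+E(b+1)],\qquad \ell(b)\le\kappa_b[\pi(b+1,b+1)+\ell(b+1)].\tag{3}$$
Downward induction gives $A_b=\min\{\ell(b),E(b)\}$. □

**Examples satisfying (R1)–(R3).** Keep $k/K$ away from $0$ and $1$. Take $\pi(z,b)\propto e^{zb/K^2}$ for $1\le z\le K$, with corresponding weights $Ke^{-b/K}$ at $z=0$ and $Ke^{2b/K}$ at $z=K+1$. Balance is immediate. We have $\mu(z,b)=K^{-2}$ for $z\ge2$, while $\mu(1,b)$ and $\nu(b)$ have order $1/K$.

For the Gaussian example, represent each cell as a rectangle of the unit square. Its mass and the mass of its middle ninth are both comparable to its area, which gives (R1). The log odds ratio of the copula density is at least a constant times the product of the two coordinate differences. Averaging over the middle ninths gives (R3). On compact subsets of the open square the reverse inequality holds too, and the conditional probability of price $0$ is smooth and positive in the bid quantile. These give (R2).

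### A.2 COVERAGE

**Proof of Theorem 1.** Say that a random variable $A\in(0,\infty]$ *covers* $\theta\ge0$ at cost $\gamma$ if $\mathbb E(\theta/A)^s\le\gamma$. It then covers every smaller nonnegative number, and Markov's inequality gives
$$\mathbb P\big(\theta>(\gamma/\alpha)^{1/s}A\big)\le\alpha.$$
It suffices to show that $\hat S$ covers $1-F(k)$ at cost 1 and $\hat T$ covers $F(k)$ at cost 2.

*Step 1: sums and minima.* Suppose each $A_a$ covers $\theta_a$ at cost $\gamma$, and put $\theta=\sum_a\theta_a$. Dropping the terms with $\theta_a=0$ and using convexity of $x^{-s}$,
$$\Big(\frac{\theta}{\sum_aA_a}\Big)^s\le\sum_a\frac{\theta_a}{\theta}\Big(\frac{\theta_a}{A_a}\Big)^s.$$
Thus $\sum_aA_a$ covers $\theta$ at cost $\gamma$, under any dependence. If two variables cover $\theta$ at cost 1, their minimum covers it at cost 2.

*Step 2: products.* Let $\mathbf n=(n_a)$ be multinomial with $n$ trials and cell probabilities $p_a$. Take disjoint sets $\mathcal A,\mathcal D$ of positive-probability cells with $|\mathcal A|=|\mathcal D|+1$, and put
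$$\theta=\frac{\prod_{\mathcal A}p_a}{\prod_{\mathcal D}p_a},\qquad \hat\theta=\frac{\prod_{\mathcal A}(n_a+s)}{n\prod_{\mathcal D}(n_a-s)_+}.$$
When $\hat\theta<\infty$, form $\mathbf n'$ by adding $s$ to each count in $\mathcal A$ and subtracting $s$ from each count in $\mathcal D$. Its total is $n+s$. The multinomial pmfs satisfy
$$\frac{f_{n+s}(\mathbf n')}{f_n(\mathbf n)}=\frac{(n+s)!}{n!}\,\theta^s\prod_{\mathcal A}\frac{n_a!}{(n_a+s)!}\prod_{\mathcal D}\frac{n_a!}{(n_a-s)!}\ \ge\ (\theta/\hat\theta)^s.$$
The map $\mathbf n\mapsto\mathbf n'$ is injective. Multiplying by $f_n(\mathbf n)$ and summing shows that $\hat\theta$ covers $\theta$ at cost 1.

Similarly, for binomial pmfs with success probability $\sigma$,
$$\frac{f_{R+s}(a+s)}{f_R(a)}=\sigma^s\prod_{t=1}^s\frac{R+t}{a+t}\ge\Big(\sigma\,\frac{R+s}{a+s}\Big)^s$$
whenever $f_R(a)>0$. Hence $(N+s)/(R+s)$ covers $\sigma$ at cost 1 if $N\sim\mathrm{Bin}(R,\sigma)$.

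*Step 3: the lower limit.* Set $\sigma_i=1$ if $x_i+\lambda_i=0$. For $j<i$, (2) gives
$$\mathbb P(Z>t_i,B\in J_j)\le\sigma_i\,\mathbb P(Z>t_{i-1},B\in J_j).$$
Iterating and summing over $j$ yields $1-F(k)\le1-F_L^m$. Given $N_j$ and the totals $N_i+X_i$ for $i>j$, the $N_i$ are independent binomials with parameters $\sigma_i$. By Step 2, each summand of $\hat S$ covers the matching summand of $1-F_L^m$ at cost 1. Step 1 completes this case.

*Step 4: the upper limit.* Let $j<u$. If $y_{j+1},\dots,y_u$ are positive, iterating (2) gives
$$\pi(I_u,J_j)\le x_j\prod_{i=j+1}^u x_i/y_i.\tag{4}$$
By Step 2, the matching product in $\hat T$ covers $\pi(I_u,J_j)$ at cost 1. This is trivial if the right side of (4) is zero. It also holds if some $y_i=0$, because the estimated product is then infinite.

Both arguments of the $j$-th minimum therefore cover $\theta_j=\sum_{u=j+1}^m\pi(I_u,J_j)\le\lambda_j$ at cost 1. Since $F(k)=v+\sum_{j<m}\theta_j$, Step 1 finishes the proof. □

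### A.3 RATES

Under (R1), every gap $t_{i+1}-t_i$ lies in $[cK/m,\,2K/m]$. Consequently
$$x_i,y_i\ge c/m^2,\qquad \lambda_i\ge c/m,\qquad v,\sigma_i\ge c,\qquad 1-\sigma_i\le C/m\ \ (i\ge1).\tag{5}$$

**Lemma A.1 (Rounding error).** *For an affiliated log satisfying (R1), $|F_L^m-F_L|\le C/m$. If (R2) also holds, $|F_U^m-F_U|\le C/m$.*

**Proof.** *Lower edge.* The function $\phi(b)=-\log p(0\mid b)$ is nondecreasing, with values in $[0,\log M]$. Take $1\le z\le b\le b'$ and put $\Delta=\phi(b')-\phi(b)$. Comparing each price with price $0$, affiliation gives $p(\cdot\mid b')\ge e^{-\Delta}p(\cdot\mid b)$. Summing over the prices below $z$,
$$\mathbb P(Z\ge z\mid b')\le\mathbb P(Z\ge z\mid b)+\Delta\le(1+M\Delta)\,\mathbb P(Z\ge z\mid b).$$
Thus $q_{b'}(z)\ge q_b(z)e^{-\Delta}/(1+M\Delta)$. As $q_b(z)\le M^2/K$,
$$0\le q_b(z)-q_{b'}(z)\le\frac CK\big[\phi(b')-\phi(b)\big].\tag{6}$$

By (1),
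$$1-F_L=v'+\sum_{j<m}\sum_{b\in J_j}\mathbb P(Z>t_j,B=b)\prod_{i=j+1}^m\ \prod_{z\in I_i}\big(1-q_{\max(b,z)}(z)\big).$$
Replacing each innermost product by $\sigma_i$ gives $1-F_L^m$. Now $\sigma_i$ is a weighted average of $\prod_{z\in I_i}(1-q_{b'}(z))$ over $b'\in J_i$, and $t_{i-1}\le\max(b,z)\le b'\le t_{i+1}$. By (6), the replacement changes the $i$-th factor by at most $(C/m)[\phi(t_{i+1})-\phi(t_{i-1})]$. All factors lie in $[0,1]$, and these changes sum to at most $(2C/m)\log M$.

*Upper edge.* Applying (4) to a law attaining $F_U$ gives $F_U\le F_U^m$. For the other direction, the adjacent log odds ratios of $\pi^*$ are $\mu(z,b)$ for $z\le b$ and zero otherwise. For $j<i$, it follows that
$$\frac{x_i}{y_i}\le e^{\omega_i}\,\frac{\pi^*(I_i,J_j)}{\pi^*(I_{i-1},J_j)},\qquad \omega_i=\sum_{\min I_{i-1}<z\le b\le t_{i+1}-2}\mu(z,b).$$
The sum has $O(K^2/m^2)$ terms. Terms with $z=1$ occur only for $i=1$, and number $O(K/m)$. Condition (R2) gives $\omega_1\le C/m$ and $\omega_i\le C/m^2$ for $i\ge2$.

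Since $x_j=\pi^*(I_j,J_j)$, the right side of (4) is at most $e^{C/m}\pi^*(I_u,J_j)$. Move the common term $\mathbb P(t_j<Z\le B,\,B\in J_j)$ out of the $j$-th minimum to obtain
$$F_U^m\le e^{C/m}\Big[w+\sum_{j<m}\min\Big\{\sum_{b\in J_j}\ell(b),\ \sum_{b\in J_j}E(b)\Big\}\Big].$$

By (3), $E(b)-\ell(b)\ge\kappa_b[E(b+1)-\ell(b+1)]$. The bids with $E(b)\ge\ell(b)$ therefore form an initial segment. The minimum of the sums equals the sum of the minima except in at most one block, which contains bids of both kinds. There the difference is at most the mass of the bids with $E(b)<\ell(b)$. These lie strictly between $0$ and $K$, so their mass is at most $2M/m$. Hence $F_U^m\le e^{C/m}(F_U+2M/m)$. □

**Lemma A.2 (Sampling error).** *Assume (R1) and use the pseudo-counts of Theorem 2. Then $\mathbb E|U-F_U^m|\le C\sqrt{m^3/n}$. If $m^3\le n$, then also $\mathbb E|L-F_L^m|\le C\sqrt{m/n}$.*

**Proof.** The first claim is trivial if $m^3>n$, so assume $m^3\le n$. For a count $A$, write $\xi_A=A/\mathbb EA-1$. Let $Q$ be the sum of $\xi_A^2$ over $V$ and all $X_i,Y_i,N_i$. Let $\mathcal G$ be the event that all these $|\xi_A|$ are at most $1/4$. By (5) and the Chernoff bound,
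$$\mathbb EQ\le Cm^3/n,\qquad \mathbb P(\mathcal G^c)\le Cm\,e^{-cn/m^2}\le Cn^{-1/2}.$$

*Lower limit.* Put $\delta=\sqrt{m/n}$, so $s/\mathbb EN_i\le C\delta$. Let $\hat\sigma_i=(N_i+s)/(N_i+X_i+s)$. Then
$$\frac{\sigma_i}{\hat\sigma_i}=1+(1-\sigma_i)\Big[\frac{1+\xi_{X_i}}{1+\xi_{N_i}+s/\mathbb EN_i}-1\Big].$$
On $\mathcal G$, a Taylor expansion and (5) give, for each $j$,
$$\sum_{i>j}\log\frac{\sigma_i}{\hat\sigma_i}=\sum_{i>j}(1-\sigma_i)(\xi_{X_i}-\xi_{N_i})+O(Q/m+\delta).$$
Given the totals $X_i+N_i$, the linear terms are independent and centered. Their sum has second moment at most $Cm^{-2}\mathbb EQ\le C\delta^2$. Also $\mathbb EQ/m\le C\delta$. Both products lie in $[0,1]$, so
$$\mathbb E\Big|\prod_{i>j}\hat\sigma_i-\prod_{i>j}\sigma_i\Big|\le C\delta.$$
These errors enter $\hat S$ with weights $\lambda_j$ of total at most one. The leading factors contribute at most
$$\frac{(m+1)s}{n}+\sqrt{v'/n}+\sum_{j<m}\sqrt{\lambda_j/n}\le C\delta.$$
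Finally $\alpha^{-1/s}=1+O(\delta)$, and truncation at zero cannot increase the error.

*Upper limit.* Now put $\delta=\sqrt{m^3/n}$. We may assume $\delta$ is below a small constant, so $s/\mathbb EA\le C\delta/m\le1/4$ for each count in $\hat T$. On $\mathcal G$, the log ratio of the $(j,u)$ product in $\hat T$ to its population value is
$$\xi_{X_j}+\sum_{i=j+1}^u(\xi_{X_i}-\xi_{Y_i})+O(Q+\delta).$$
Given the totals $X_i+Y_i$, the summands are independent and centered. Doob's inequality bounds the expected largest absolute partial sum by $C\sqrt{\mathbb EQ}\le C\delta$. Moreover $|\xi_{X_j}|\le\sqrt Q$, and the log ratios for $(N_j+s)/n$ and $(V+s)/n$ are $O(\sqrt Q+\delta)$.

Thus the largest absolute log ratio $D$ satisfies $\mathbb E[D;\mathcal G]\le C\delta$. Sums and minima preserve multiplicative bounds, so $|\log(\hat T/F_U^m)|\le D$. The map $x\mapsto\min\{1,e^x\}$ is 1-Lipschitz, and therefore
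$$\mathbb E|U-F_U^m|\le C\delta+s^{-1}\log(2/\alpha)+\mathbb P(\mathcal G^c)\le C\delta.\qquad\square$$

**Proof of Theorem 2.** For (i)–(iii), add the errors in the two lemmas, noting that the rounding error vanishes at $m=k$ and that $|U-F_U|\le1$. Under independence (2) is an equality. Steps 3 and 4 of Appendix A.2 then give $F_L^m=F_U^m=F(k)$ for every $m$. Lemma A.2 with $m=1$ proves (iv). □

### A.4 LOWER BOUNDS

**Proof of Theorem 3.** Take an integer $H\ge1$, put $h=H/K$, and suppose $h\le h_0$ and $0<\varepsilon\le\varepsilon_0$ for small constants chosen below. Define
$$\psi^-(t)=-\varepsilon(H-t)_+/K,\qquad \psi^+(t)=\varepsilon(H-t)_+^2/K^2.$$
For either choice of $\psi$, multiply $\pi(z,b)$ by $e^{\psi(b-z)}$ when $1\le z\le b$. Leave $\pi(0,b)$ and $\ell(b)$ unchanged, and normalize to obtain a log $P^\pm$.

Put $a=|\psi(0)|$ and $\gamma=K|\psi(0)-\psi(1)|$. For $\psi^-$ we have $a=\varepsilon h$ and $\gamma=\varepsilon$. For $\psi^+$ we have $a=\varepsilon h^2$ and $\varepsilon h\le\gamma\le2\varepsilon h$. In both cases $a\le\gamma\le1$.

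*Step 1: the new logs are affiliated.* With $t=b-z$, the log odds ratios change by
$$\begin{aligned}
\mu(z,b),\ z\ge2:&\quad 2\psi(t+1)-\psi(t)-\psi(t+2),\\
\mu(1,b):&\quad \psi(b)-\psi(b-1),\\
\nu(b):&\quad \mathbf 1\{b\ge1\}[\psi(0)-\psi(1)]+\log\big[1+d(b+1)(e^{\psi(0)}-1)\big].
\end{aligned}$$
The function $\psi^-$ is concave and nondecreasing, so no $\mu$ decreases. The last logarithm is at least $d(b+1)\psi(0)$, so $\nu$ decreases by at most $(1+M^2)\varepsilon/K$.

For $\psi^+$, no $\nu$ decreases. The first two changes lie in $[-2\varepsilon/K^2,0]$ and $[-2\varepsilon/K,0]$, so (R2) is preserved if it held.

For small $\varepsilon_0$, (R3) and Proposition 1 show that both logs are affiliated. Observable probabilities and conditional probabilities change by factors in $[e^{-2a},e^{2a}]$, so (R1) holds with $2M$.

*Step 2: the new logs are close.* The altered cells have total mass at most $Mh$. The normalizing constant is therefore $1+O(ha)$, and $\chi^2(P^\pm\|P)\le Cha^2$. Pinsker's inequality gives
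$$\mathrm{TV}(P^n,(P^-)^n)^2\le Cn\varepsilon^2h^3,\qquad \mathrm{TV}(P^n,(P^+)^n)^2\le Cn\varepsilon^2h^5.\tag{7}$$

*Step 3: the edges move.* Under $P$, the odds $d(j)/(1-d(j))$ have order $1/K$ for $j\ge1$. Hence every product of distinct factors $1-d(j)$ with $j\ge1$ is at least $c$. Affiliation gives
$$(1-d(j+1))\frac{\ell(j)}{\ell(j+1)}\le\kappa_j\le\frac{\pi(0,j)}{\pi(0,j+1)}.$$
Since $\pi^*(z,b)=\pi(z,z)\prod_{j=b}^{z-1}\kappa_j$, telescoping and (R1) yield
$$c/K^2\le\pi^*(z,b)\le C/K^2\qquad(1\le b<z\le k).\tag{8}$$

Let $\mathcal B=\{b:\beta K\le k-b\le2\beta K\}$. Choose $\beta=\beta(M)<1/(2M)$ so small that $E(b)\le e^{-2}\ell(b)$ on $\mathcal B$, which (8) allows. For $K\ge K_0$, this set has at least $cK$ elements, all positive.

Evaluate (1) on the altered masses before normalization. The win cells and all $d(j)$ and $r(j)$ move weakly in the direction of the sign of $\psi$. So does every term of (1). It is thus enough to count the terms in $\mathcal B$.

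Under $\psi^-$, each odds $d(j)/(1-d(j))$ with $j\ge1$ is multiplied by $e^{-a}$. For $b\in\mathcal B$, the product in $F_L$ has at least $\beta K$ factors and rises by at least $ca$. As $\ell(b)\ge c/K$, the lower edge falls by at least $ca$.

Under $\psi^\pm$, each $\pi^*(z,b)$ with $1\le b<z$ is multiplied by
$$\exp\{\pm[a+\gamma(z-b)/K]\}\le e^2.$$
On $\mathcal B$, the minimum in $F_U$ therefore equals $E(b)$ both before and after the change. At least half the terms of $E(b)$ have $z-b\ge\beta K/2$. By (8), $E(b)$ moves by at least $c\gamma/K$, so the upper edge moves by at least $c\gamma$.

Both formulas in (1) are homogeneous of degree one in the masses. Normalization changes them by $O(ha)$, which is at most half of each movement for small $h_0=h_0(M)$. We conclude that
$$F_L(P)-F_L(P^-)\ge c\varepsilon h,\qquad F_U(P)-F_U(P^-)\ge c\varepsilon,\qquad F_U(P^+)-F_U(P)\ge c\varepsilon h.$$

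*Step 4: choice of scale.* Enlarge $K_0$ so that $K_0\ge1/h_0$. For $\tau\in\{3,5\}$, set
$$H=\max\{1,\lfloor h_0Kn^{-1/\tau}\rfloor\},\qquad \varepsilon=\varepsilon_0\min\{1,(nh^\tau)^{-1/2}\}.$$
Then $h\le h_0$, and $h$ has order $\max\{1/K,n^{-1/\tau}\}$. It follows that
$$\varepsilon h\ge c\min\{\sqrt{K^{\tau-2}/n},\ n^{-1/\tau}\}.$$
Take $P_1=P^-$ with $\tau=3$ and $P_2=P^+$ with $\tau=5$. Take $P_3=P^-$ with $H=1$ and $\varepsilon=\varepsilon_0\delta_*$. By (7), all three distances are at most $\eta$ once $\varepsilon_0$ is small. □

**Proof of Corollary 1.** An affiliated law with log $P_1$ has $F(k)=F_L(P_1)$. Coverage at that law gives $P_1^n(L'\le F_L(P_1))\ge1-\alpha$. Under $P^n$ the probability is smaller by at most $\eta$. The argument for $U'$ uses $P_2$ in the same way.

For any functional $\theta$ and estimator $\hat\theta$, the triangle inequality gives
$$\mathbb E_P|\hat\theta-\theta(P)|+\mathbb E_{P'}|\hat\theta-\theta(P')|\ge|\theta(P)-\theta(P')|\,\big(1-\mathrm{TV}(P^n,P'^n)\big).\tag{9}$$
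Theorem 3 then supplies the minimax lower bounds, and Theorem 2 supplies the upper bounds. □

The last two proofs use a rearrangement of (1),
$$1-F_L=\mathbb P(Z>k,B>k)+\sum_{b\le k}R_b\prod_{j=b}^k(1-d(j)).\tag{10}$$

**Proof of Proposition 2.** For each $b<K$, hold $R_b$ fixed and multiply the odds $\pi(b,b)/\ell(b)$ by $e^{-\nu(b)}$. Leave the other cells alone. In the resulting log $P^\circ$, every $\nu$ is zero and no $\mu$ has decreased. It is therefore affiliated.

Any affiliated law generating $P^\circ$ satisfies $\pi(z,b)\le\kappa_b^\circ\pi(z,b+1)$ for $z>b$. Because $\nu^\circ(b)=0$, the two sides have equal sums over $z>b$, which forces equality in every cell. Column $K$ is known, so the law is unique and $F_L(P^\circ)=F_U(P^\circ)$. No $d(j)$ has increased, so (10) gives $F_L(P^\circ)\le F_L(P)$.

Finally, $0\le d-d^\circ\le d(1-d)(e^\nu-1)$ in each column. That column contributes
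$$\frac{R_b(d-d^\circ)^2}{d(1-d)}\le\pi(b,b)\big(e^{\nu(b)}-1\big)^2$$
to the divergence. □

**Proof of Proposition 3.** Start from an affiliated log $P$ satisfying (R1). For each $b\ge1$, hold $R_b$ fixed and multiply $\pi(b,b)/\ell(b)$ by $e^\varepsilon$. Call the resulting log $P'$ and its diagonal hazards $d'$. Complete column $b$ with hazard $d'(z)$ at each price $b<z\le K$.

At price $z$, the hazard is $d'(z)\ge d(z)$ for $b\le z$ and is unchanged for $b>z$. It is therefore nonincreasing in $b$. For small $\varepsilon$, (R1) holds with $2M$, and
$$\chi^2(P'\|P)\le C\varepsilon^2\sum_{b\ge1}\pi(b,b)\le C\varepsilon^2/K.$$
In (10), the terms with $b\le k/2$ total at least $c$, and each is multiplied by at most $1-c\varepsilon$. No term increases. Thus $F_L(P')\ge F_L(P)+c\varepsilon$. Take $\varepsilon$ to be a small multiple of $\min\{\sqrt{K/n},1\}$ and apply Pinsker's inequality and (9). □
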